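# A Short Proof for the Kuno–Yamamoto Parametric Simplex Algorithm with a Corrected Stopping Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno and Yamamoto gave a parametric simplex algorithm for a linear program over a polytope with one rank-two reverse convex constraint. The main theorem of their 1993 report asserts finite termination at a global optimum, provided that this constraint lowers the optimal value and no vertex of the polytope lies on its boundary. We show by a four-variable example that the theorem is false as printed. We then add one comparison to the algorithm's stopping test and prove the same conclusion under the same hypotheses. The proof is elementary, and its main step compares the objective values on two line segments in the plane.

**Key words:** Global optimization, reverse convex program, rank-two quasiconcave function, parametric simplex algorithm, counterexample.

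## 1. Introduction

This paper concerns the reverse convex program

$$(\mathrm P)\qquad \text{maximize}\{\,c^Tx \mid x\in X\cap Y\,\},\qquad Y=\{\,x\in R^n\mid f(x)\le 0\,\},\tag{1.1}$$

where $X$ is a polytope and $f$ is a continuous quasiconcave function that depends monotonically on two linear forms. An upper bound on the product of two nonnegative affine functions is the standard example.

Hillestad and Jacobsen [3] showed that a linear program with one reverse convex constraint has an optimal solution on an edge of $X$. Thach, Burkard and Oettli [7] treated two-dimensional constraints by outer approximation, and Pferschy and Tuy [6] computed $\epsilon$-optimal solutions of (P). Kuno and Yamamoto [4] proposed an exact method, algorithm OPT, which follows the boundary of the constraint in a parameter plane by dual pivots. Their main result, Theorem 4.2 of [4], states that OPT is finite and finds a global optimum.

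That statement cannot be proved as printed. OPT passes over an edge whenever both its ends are feasible, and Section 4.3 shows that it may thereby miss every optimal solution. We make one change: *a walk along edges also stops at a point that is componentwise at least as large as a designated infeasible point.* At most two points are designated at a time, and the comparison needs no evaluation of $f$. For the corrected algorithm we prove the whole conclusion under the hypotheses of [4], which are recalled in Section 2.

The argument of [4] passes through fifteen preliminary statements. It locates an optimum in $\partial X\cap\partial Y$, applies this result again to a nonconvex subproblem for each basis, and asserts that the polygons visited cover the boundary curve. We need none of these steps. Instead, suppose that the algorithm steps over an optimal point, from one non-optimal point to another. The chord joining those two points has objective values below the optimum. The segment from the optimal point to the solution of the linear relaxation therefore cannot cross the chord. This traps the latter solution beneath the chord, which the stopping test excludes.

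The parametrization, the algorithm apart from the correction, and the counting of edges in the finiteness proof are due to [4]. Lemma 2.1(ii) is classical [3, 8]. A later journal paper [5] treats the same problem. We have not been able to consult it, and our counterexamples and comparisons refer only to [4].

Section 2 transfers the problem to the plane. Section 3 deals with the boundary of the parameter region. Section 4 contains the main theorem and the counterexamples.

## 2. Parametrization in the Plane

Let $X=\{x\in R^n\mid Ax=b,\ x\ge0\}$ be nonempty and bounded, with redundant equations removed. Let $f:R^n\to R$ be continuous and quasiconcave on $X$. The rank-two property says that, for a matrix $D$ with linearly independent rows $d_1^T,d_2^T$,

$$x\in X,\ Dy\ge 0\ \Longrightarrow\ f(x+y)\ge f(x).\tag{2.1}$$

Inequalities between vectors, including strict ones, are componentwise.

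Let $z^*$ be the optimal value of (P), with $z^*=-\infty$ if (P) is infeasible. Let $\bar x$ maximize $c^Tx$ over $X$. We retain condition (2.6) and Assumption 2.1 of [4]:

**Assumption 2.1.** *$c^T\bar x>z^*$, and no vertex of $X$ lies in $\partial Y$.*

Put

$$Z=DX,\qquad C=\{Dx\mid x\in X,\ f(x)>0\},\qquad \bar\zeta=D\bar x .$$

Like the polygon constructions of [4], we take $Z$ to be two-dimensional. The remark ending Section 3 disposes of the other case. For $\zeta\in Z$ consider

$$(\mathrm P(\zeta))\qquad \phi(\zeta)=\max\{\,c^Tx\mid x\in X,\ Dx=\zeta\,\}.$$

The value function $\phi$ is concave. By (2.1), a point $x\in X$ is feasible for (P) exactly when $Dx\notin C$. The set $C$ is convex, its complement $Z\setminus C=D(X\cap Y)$ is compact, and

$$p\in C,\ q\in Z,\ q\ge p\ \Longrightarrow\ q\in C.\tag{2.2}$$

Thus (P) amounts to maximizing $\phi$ over $Z\setminus C$, and we call the maximizers *optimal points*. Since $\phi(\bar\zeta)>z^*$, we have $\bar\zeta\in C$.

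The points of $(\operatorname{cl}C)\setminus C$ are called *active*. This is the notion of [4], with the boundary taken relative to $Z$.

**Lemma 2.1.**

(i) *If $p\in\operatorname{cl}C$, $q\in Z$ and $q>p$, then $q\in C$.*

(ii) *Every optimal point is active.*

(iii) *No active point is the image of a vertex of $X$.*

Proof: (i) Apply (2.2) to a point of $C$ close to $p$.

(ii) If $\zeta^*$ is optimal, concavity gives $\phi>z^*$ on $(\zeta^*,\bar\zeta]$, so this segment lies in $C$.

(iii) Let $x\in X$ with $Dx$ active, so that $x\in Y$. Choose $x^k\in X$ with $f(x^k)>0$ and $Dx^k\to Dx$. As $D$ has rank two, there are $y^k\to x$ in $R^n$ with $Dy^k=Dx^k$. By (2.1), $f(y^k)>0$. Hence $x\in\partial Y$, and $x$ is not a vertex. □

Write $\zeta\prec\zeta'$ if $\zeta\ne\zeta'$, $\zeta_1\le\zeta_1'$ and $\zeta_2\ge\zeta_2'$. By (i), this orders the active points totally, and on them it agrees with the order of

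$$\sigma(\zeta)=\zeta_1-\zeta_2 .$$

The words *first*, *next* and *last*, applied to active points, refer to this order. Two points with equal $\sigma$ differ by a multiple of $(1,1)$. For a line through two distinct active points, *above* means the side into which $(1,1)$ points, and *below* means the other side.

**Lemma 2.2.** *Let $L$ be the line through distinct active points $\zeta,\zeta'$. If $p\in\operatorname{cl}C$ is strictly below $L$, then $\sigma(p)$ lies between $\sigma(\zeta)$ and $\sigma(\zeta')$.*

Proof: Otherwise we may assume that $\sigma(\zeta)$ lies between $\sigma(\zeta')$ and $\sigma(p)$. Then $(\zeta',p]\subseteq\operatorname{cl}C$ contains a point $r$ with $\sigma(r)=\sigma(\zeta)$. Since $r$ is strictly below $L$, we have $r<\zeta$. Lemma 2.1(i) gives $\zeta\in C$, a contradiction. □

## 3. How to Find Active Points on the Boundary

### 3.1. Role of the stopping test

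If $u\in Z\setminus C$ and $w\in C$, then $[u,w]\cap C=(\zeta,w]$ for a unique point $\zeta$, which is active. We call $(\zeta,w)$ the *gate* of $[u,w]$. As in [4], finding $\zeta$ on such a segment counts as one exact operation.

Let $M\subseteq C$ be finite, and consider a polygonal line in $Z$ that starts outside $C$. A point $q$ of the line is a *stop* if

$$q\text{ is a corner lying in }C,\qquad\text{or}\qquad q\ge p\ \text{ for some }p\in M.\tag{3.1}$$

The ends of the line count as corners. The stops form a closed set, which lies in $C$ by (2.2). A *walk* follows the line up to its first stop $w$ and returns the gate of $[u,w]$, where $u$ is the last corner before $w$.

The walks of [4] have $M=\emptyset$. The second alternative in (3.1) is our correction.

### 3.2. Procedures for finding an active point

The boundary of $Z$ consists of a lower chain, an upper chain and at most two vertical edges. The chains are traced by minimizing and maximizing $d_2^Tx$ over $X$ with $d_1^Tx$ as a parameter. Let $a^-\le a^+$ be their left ends. The following procedures restate procedure ACT and Phase 1 of [4], using the test (3.1).

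**Procedure LOW($w$).** From the point $w\in C$ of the lower chain, move right to the first vertex outside $C$, and return the gate of the last segment traversed. If there is no such vertex, return nothing.

**Procedure START.**

(a) If $a^-\in C$, call LOW($a^-$).

(b) If $a^-\notin C$ and $a^+\in C$, return the gate of $[a^-,a^+]$.

(c) If $a^+\notin C$, walk from $a^+$ along the upper chain with $M=\{\bar\zeta\}$. □

The walk in (c) stops at the latest when its first coordinate reaches $\bar\zeta_1$.

We orient all polygons counterclockwise. Suppose that $\zeta$ is interior to an edge of a polygon and $w$ is on the line of that edge. We then say that $w$ is *ahead of* or *behind* $\zeta$, according to the direction of the edge. By Lemma 2.1(iii), no vertex of $Z$ is active. Every gate $(\zeta,w)$ returned by LOW or START has $w$ behind $\zeta$ on $Z$.

**Lemma 3.1.**

(i) *START returns the first active point, and returns nothing only if there is no active point.*

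(ii) *Let $(\zeta,w)$ be a gate with $w$ ahead of $\zeta$ on $Z$. If $\zeta$ is on the lower chain and LOW($w$) returns a point, then that point is the next active point after $\zeta$. In every other case $\zeta$ is the last active point.*

Proof: Consider the two uses of LOW together, with $s=a^-$ in (a) and $s=\zeta$ in (ii). If LOW returns the point $\eta$, the open arc of the lower chain from $s$ to $\eta$ lies in $C$ by convexity. Each $\xi\in Z\setminus\{\eta\}$ with $s_1<\xi_1\le\eta_1$ is at least as large as some point of this arc, and so lies in $C$. If LOW returns nothing, every $\xi\in Z$ with $\xi_1>s_1$ lies in $C$ for the same reason. A point of $Z$ with $\xi_1=s_1$ satisfies $\xi\ge s$, so it lies in $C$ in (a) and does not follow $\zeta$ in (ii). This settles both uses.

In (b), every point of $Z$ preceding the returned point $\zeta$ lies in $(\zeta,a^+]\subseteq C$.

Now let $(\zeta,w)$ be a gate on the upper chain. By (2.2), the vertical line through $\zeta$ misses $C$. Hence the convex set $C$ lies on the same side of this line as $w$. In (c) this is the right side, so no active point precedes $\zeta$.

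In (ii) it is the left side, so $\xi_1\le\zeta_1$ for all $\xi\in C$. The same inequality holds if $\zeta$ is on the right vertical edge. In both cases (2.2) forces $\xi_2>\zeta_2$ on $C$. Thus $\sigma\le\sigma(\zeta)$ on $\operatorname{cl}C$, and $\zeta$ is last. The left vertical edge cannot occur in (ii), since there $w\le\zeta$ would give $\zeta\in C$. □

**Remark.** Report [4] also assumes that $\dim X\ge2$ and that the linear programs defining the chains have unique solutions. Under these assumptions, $Z$ can fail to be two-dimensional only if $d_1^Tx$ is constant on $X$. If (P) is feasible, there is then just one active point. Case (b) finds it, and it is optimal by Lemma 2.1(ii). We make no other use of these two assumptions. □

## 4. How to Reach an Optimal Solution

### 4.1. Passage through one cell

Let $B$ be a dual feasible basis of $(\mathrm P(\zeta))$. Its basic solution $x^B(\zeta)$ is affine in $\zeta$, and it is optimal on

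$$Z_B=\{\,\zeta\mid x^B(\zeta)\ge0\,\}\subseteq Z .$$

Hence $\phi$ is affine on $Z_B$. The map $x^B$ takes $Z_B$ bijectively onto the face of $X$ where the nonbasic variables vanish. By Lemma 2.1(iii), no vertex of $Z_B$ is active. We call $Z_B$ a *cell* if it is two-dimensional.

We resolve degeneracy throughout by Bland's smallest-subscript rule. With this rule the dual simplex method ends, after finitely many pivots, with an optimal basis or a proof of infeasibility [1, 2]. At an active point $\zeta$ we apply it to $(\mathrm P(\zeta+\epsilon\nu))$, with $\epsilon>0$ infinitesimal, in the two ways usual in parametric programming.

*Entering $Z$.* Let $\zeta\in\partial Z$, and let $\nu$ be the inner normal. The resulting set $Z_B$ contains $\zeta$ and $\zeta+\epsilon\nu$, and $\zeta$ is not one of its vertices. It is therefore a cell with an edge through $\zeta$ along $\partial Z$.

*Crossing an edge.* Let $\zeta$ lie on an edge $E$ of the current cell, and let $\nu$ be the outer normal. Each leaving variable is nonnegative on $E$ and zero at $\zeta$, so it vanishes on the line of $E$. The pivot thus preserves the basic solution on this line, and the entering variable is negative on the side of the old cell. We end either with a cell having the edge $E$ and lying on its other side, or with infeasibility, in which case $E\subseteq\partial Z$. Without degeneracy, this is the single dual pivot of [4].

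For the next two lemmas, let $(\zeta,w)$ be a gate with $w$ behind $\zeta$ on a cell $Z_B$. Walk counterclockwise from $\zeta$ along $\partial Z_B$ with $M=\{\bar\zeta,w\}$.

**Lemma 4.1.** *The walk stops within one turn and returns a gate $(\zeta',w')$ with $\zeta\prec\zeta'$.*

Proof: Let the edge containing $\zeta$ run from $s$ to $t$. By convexity $[\zeta,t]$ misses $C$, so the walk passes $t$. Either $w\in[s,\zeta)$ or $s\in(\zeta,w]\subseteq C$, so $w$ or $s$ is a stop. Hence the walk ends before it returns to $\zeta$, and $\zeta'\notin[\zeta,t]$.

Let $W$ be the arc walked from $\zeta$ to $\zeta'$. It contains no stop. Let $L$ be the line through $\zeta$ and $\zeta'$, and suppose that $\zeta'\prec\zeta$. As the walk is counterclockwise, $W$ lies on or above $L$, and the rest of $\partial Z_B$ lies on or below $L$. Being behind $\zeta$, the point $w$ is also on or below $L$.

Moreover, $\sigma(w)$ lies between $\sigma(\zeta')$ and $\sigma(\zeta)$. If $w\notin L$, this is Lemma 2.2. If $w\in L$, then $\zeta'$ lies in $[s,\zeta)$ but not in $(\zeta,w]$, so $w\in[\zeta',\zeta]$.

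Consequently some $q\in W$ has $\sigma(q)=\sigma(w)$, and hence $q\ge w$. This makes $q$ a stop, a contradiction. □

**Lemma 4.2.** *If an optimal point $\zeta^*$ satisfies $\zeta\prec\zeta^*\prec\zeta'$, then $\zeta$ or $\zeta'$ is optimal.*

Proof: Keep $W$ and $L$ as above, and suppose that neither point is optimal. Since $\phi$ is affine on $Z_B$ and concave on $Z$,

$$\phi<z^*\ \text{ on the chord }[\zeta,\zeta'],\qquad \phi\ge z^*\ \text{ on }S=[\zeta^*,\bar\zeta].\tag{4.1}$$

The two segments are therefore disjoint, and both lie in $\operatorname{cl}C$.

By Lemma 2.1(i), $\zeta^*$ is not strictly above the chord, so it is strictly below $L$. As long as $S$ remains strictly below $L$, Lemma 2.2 keeps its $\sigma$-values in $[\sigma(\zeta),\sigma(\zeta')]$. Thus $S$ could reach $L$ only at a point of the chord, which is impossible. It follows that $\bar\zeta$ is strictly below $L$ and $\sigma(\bar\zeta)\in[\sigma(\zeta),\sigma(\zeta')]$.

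Choose $p$ on the chord and $q\in W$ with $\sigma(p)=\sigma(q)=\sigma(\bar\zeta)$. Since $q$ is not a stop, we have $q<\bar\zeta<p$. Hence $\bar\zeta\in[q,p]$ is a convex combination of the corners of $W$. These corners lie in $Z_B\setminus C$, where $\phi\le z^*$. As $\phi$ is affine on $Z_B$, we obtain $\phi(\bar\zeta)\le z^*$, contrary to Assumption 2.1. □

### 4.2. The corrected algorithm

To *record* $\zeta$ means to store an optimal solution of $(\mathrm P(\zeta))$ if it is the best solution found so far.

**Algorithm OPT (corrected).**

**Phase 1.** Call START. If it returns nothing, declare (P) infeasible and terminate. Otherwise let $(\zeta,w)$ be the gate returned.

**Phase 2.**

1° Enter $Z$ at $\zeta$ to obtain a cell, and record $\zeta$.

2° Walk counterclockwise from $\zeta$ along the boundary of the current cell with $M=\{\bar\zeta,w\}$. Replace $(\zeta,w)$ by the gate returned, and record $\zeta$.

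3° Cross the edge containing $\zeta$. If this yields a cell, go to 2°.

4° If $\zeta$ is on the lower chain and LOW($w$) returns a gate, replace $(\zeta,w)$ by that gate and go to 1°. Otherwise output the stored solution and terminate. □

With $M=\emptyset$ in all walks, this is the algorithm of [4]. There, ACT is called in step 4° even when $\zeta$ is off the lower chain. By Lemma 3.1(ii), such a call finds nothing.

**Theorem 4.3.** *In the setting of Section 2 and under Assumption 2.1, the corrected algorithm terminates after finitely many iterations and pivots. It outputs a globally optimal solution if (P) is feasible, and declares infeasibility otherwise.*

Proof: Active points lie in $Z\setminus C$, so by Lemma 2.1(ii) they exist exactly when (P) is feasible. Phase 1 therefore decides feasibility, by Lemma 3.1(i).

Whenever step 2° begins, $w$ is behind $\zeta$ on the current cell. After step 1° this is inherited from $Z$. After step 3° it holds because the walk ends with $w$ ahead of $\zeta$, and the two cells direct their common edge oppositely. If step 3° yields no cell, then $w$ is ahead of $\zeta$ on $Z$.

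Lemmas 3.1 and 4.1 thus apply, and the recorded points satisfy $\zeta^0\prec\zeta^1\prec\cdots$. Each is an endpoint of an interval $E\cap C$, where $E$ is an edge of $Z$ or of a cell. There are finitely many such edges, so the sequence ends at some $\zeta^r$.

By Lemma 3.1, $\zeta^0$ is the first active point, $\zeta^r$ is the last, and step 4° skips none. An optimal point is active, so it is either recorded or lies strictly between the two points of some step 2°. In the latter case one of those two points is optimal, by Lemma 4.2. □

**Remark.** Since every stop lies in $C$, the correction changes no recorded point of a run that passes over no edge meeting $C$. Theorem 4.3 therefore also proves the printed algorithm correct on all such runs. □

### 4.3. Numerical examples

Two examples show that a correction is needed in each phase. First consider

$$\left|\begin{array}{ll}\text{maximize}&x_3\\ \text{subject to}&x_1+x_2+x_3+x_4=1,\quad x\ge0,\\ &f(x)=\min\{3x_1+x_3,\ 3x_2+x_3\}-\tfrac12\le0.\end{array}\right.\tag{4.2}$$

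All hypotheses of [4] hold:

- The function $f$ is concave on $R^4$ and satisfies (2.1) with $d_1=(3,0,1,0)^T$ and $d_2=(0,3,1,0)^T$.
- The set $X$ is a tetrahedron, and $f=\pm\frac12$ at its vertices.
- Every feasible point has $x_3\le\frac12$, and $(0,0,\frac12,\frac12)$ is feasible. Hence $z^*=\frac12<1=c^T\bar x$.
- For $d_1^Tx=v\in[0,3]$, the unique minimizer of $d_2^Tx$ is $(\frac v3,0,0,1-\frac v3)$, and the unique maximizer is $(\frac v3,1-\frac v3,0,0)$.

Here $Z$ is the triangle with vertices $(0,0)$, $(3,0)$, $(0,3)$. Its left edge is feasible and contains no active point. The printed algorithm therefore examines the upper chain, which is the single edge from $(0,3)$ to $(3,0)$. Both ends are feasible, so it terminates in Phase 1 without a solution. This refutes Lemma 3.6 and Theorem 4.2 of [4].

The corrected walk has $\bar\zeta=(1,1)$ and stops at $(1,2)$. The algorithm then records

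$$(\tfrac12,\tfrac52),\quad(\tfrac12,2),\quad(\tfrac12,\tfrac12),\quad(2,\tfrac12),\quad(\tfrac52,\tfrac12),$$

with objective values $0,\frac12,\frac12,\frac12,0$.

For the second example, introduce a variable $x_5\ge0$ in (4.2). Add $x_5$ to the left side of the equation, $3x_5$ to both linear forms in $f$, and $-6x_5$ to the objective. The hypotheses of [4] still hold, $z^*$ is still $\frac12$, and $Z=[0,3]^2$.

The printed Phase 1 now finds $(\frac12,3)$. The only cell containing this point is the triangle with vertices $(0,3)$, $(3,0)$, $(3,3)$. The printed Phase 2 passes over the edge from $(0,3)$ to $(3,0)$, reaches $(3,\frac12)$ and terminates. Both recorded points have objective value $-1$, so the output is not optimal.
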